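\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Construction}{Construction}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ext}{\mathrm{Ext}}
\begin{document}

\title{Extracting Randomness from Imperfect Stochastic Processes with Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Bruck showed that $m$ almost-random bits can be extracted with efficiency $1-\beta$ from a process that lies within uncertainty $\beta$ of a known model, and that this is best possible in the worst case. Their extractors produce no output until the whole input has been read. We study the efficiency attainable in one pass with $\sigma m$ bits of memory, a sublinear seed and vanishing error. Let $F(\theta,\sigma)$ be the minimum of $\theta^{j+1}/(1-j\sigma)$ over the integers $0\le j<1/\sigma$. For every known model whose min-entropy grows faster than logarithmically, we construct extractors whose guaranteed efficiency is arbitrarily close to $F(1-\beta,\sigma)$. The memory used to evaluate the model is not counted; it is negligible for Markov models. If the model is also stationary ergodic with positive entropy rate, no extractor does better, so memory $\beta m$ is necessary and sufficient to approach efficiency $1-\beta$. The same extractors approach the optimum source by source: on each stationary ergodic source in the class with entropy rate $h>0$ and almost sure cross-entropy rate $c$, the optimum is $F((1-\beta)c/h,\sigma)$. The worst-case result extends, with a logarithmic seed and polynomial time, to unknown hidden Markov models of positive min-entropy rate. Contrary to a claim of Zhou and Bruck, no positive efficiency can be guaranteed when the model is an arbitrary unknown stationary ergodic process.
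\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper asks how much of a stochastic process must be read to produce $m$ almost-random bits, when the process is only approximately known and the extractor cannot store everything that it reads. For perfect processes the subject begins with von Neumann \cite{vN}, whose procedure for a biased coin was brought to the entropy limit by Elias \cite{Elias} and Peres \cite{Peres}. Han and Hoshi \cite{HH} treated known distributions, Zhou and Bruck \cite{ZBstream} gave a bounded-space algorithm for biased coins, and Seroussi and Weinberger \cite{SW} found optimal algorithms for unknown Markov sources. Recently Garivier \cite{Gar} obtained bits from every stationary source that are nearly fair in the weaker sense of normalized entropy.

Imperfect processes were studied by Zhou and Bruck in \cite{ZB}. Write $\ell_\cR(x)=\log\frac1{P_\cR(x)}$, where $P_\cR(x)$ is the probability that the binary process $\cR$ begins with $x$ and logarithms are to base $2$. A source $\cR$ has \emph{uncertainty} $\beta$ relative to a model $\cM$ if
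$$d(\cR,\cM)=\limsup_{l\to\infty}\max_{x\in\{0,1\}^l}\Big(1-\frac{\ell_\cR(x)}{\ell_\cM(x)}\Big)\le\beta .$$
The \emph{efficiency} of an extractor with variable input length is the limit of $m$ divided by the entropy of its input. The main theorem of \cite{ZB} says that a short seed suffices for efficiency $1-\beta$ on all such sources, and that no extractor does better on all of them.

That theorem leaves two questions. The first is what can be achieved on an individual source, for which \cite{ZB} gives only the range $[1-\beta,1]$. The second is how much memory is needed: the extractors of \cite{ZB} first collect a lossless description of their entire input. Later fixed-length extractors with smaller entropy loss, such as \cite{DKSS}, improve the lower-order terms but address neither question. The closest work on memory is by Bar-Yossef, Reingold, Shaltiel and Trevisan \cite{BRST}. For fixed-length sources with a single min-entropy constraint, they proved that one-pass extractors need space linear in the output length, and gave constructions that match their bound. The stream versions of hashing in \cite{HZM,Luan} use seeds whose length is linear in the input length. To our knowledge, the exact dependence of efficiency on memory has not been determined.

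We answer both questions in terms of the function
\begin{equation}\label{eq:F}
F(\theta,\sigma)=\min_{j\in\mathbb{Z},\ 0\le j<1/\sigma}\ \frac{\theta^{j+1}}{1-j\sigma},\qquad 0<\theta\le1,\quad\sigma>0 .
\end{equation}
Our extractors make one pass, have $\sigma m$ bits of memory and a seed of length $o(m)$, and must have vanishing error on every source of uncertainty $\beta<1$.
\begin{itemize}
\item Let $\cM$ be known, with min-entropy growing faster than the logarithm of the length. Then any efficiency below $F(1-\beta,\sigma)$ can be guaranteed. The memory used to evaluate $\cM$ is not counted, and for Markov models it is negligible. If $\cM$ is also stationary ergodic with positive entropy rate, no efficiency above $F(1-\beta,\sigma)$ can be guaranteed.
\item Under the same growth condition on $\cM$, let $\cR$ be a stationary ergodic source of uncertainty $\beta$, with entropy rate $h>0$ and almost sure cross-entropy rate $c$ relative to $\cM$. The supremum of the efficiencies attainable on $\cR$ is $F((1-\beta)c/h,\sigma)$. One extractor comes arbitrarily close to it on all such sources at once.
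\item The worst-case value is still $F(1-\beta,\sigma)$ when $\cM$ is an unknown hidden Markov process of positive min-entropy rate. Here all memory is counted, the seed has length $O(\log m)$, and the running time is polynomial.
\item When $\cM$ is an arbitrary unknown stationary ergodic process, the worst-case efficiency is zero, even with $\beta=0$ and unlimited memory. The third construction of \cite{ZB}, which is stated for this class, does not have the claimed guarantee.
\end{itemize}

We have $F(\theta,\sigma)=\theta$ exactly when $\sigma\ge1-\theta$. Indeed, in that case $\theta^j\ge1-j\sigma$ by Bernoulli's inequality, and otherwise the term $j=1$ is smaller than $\theta$. So the efficiency $1-\beta$ of \cite{ZB} can be approached with only $\beta m$ bits of memory.

\begin{Example}
Let $\cM$ be a fair coin and $\beta=0.1$. The optimal worst-case efficiency is $0.9$ with memory $0.1m$ or more, about $0.628$ with memory $0.05m$, and about $0.067$ with memory $0.02m$. With memory $o(m)$ it is zero. The first construction of \cite{ZB} stores more than $1.11m$ bits.
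\end{Example}

The construction hashes overlapping windows of the input into several registers, and empties a register once the input read so far is guaranteed to contain enough randomness. Several ingredients are borrowed. Parsing by model probability is the stopping rule of \cite{ZB}. The hash is the condenser of Kalev and Ta-Shma \cite{KT}, used as an entropy conductor in the sense of \cite{CRVW}. The registers are analyzed by an induction modeled on Rado's transversal theorem \cite{Rado}, and the last step is block-source extraction \cite{CG}. Multiple entropy pools also appear in cryptographic generators \cite{DSSW}. For the converse we freeze intervals of the input, a standard device in streaming lower bounds such as \cite{BRST}, and chain the resulting inequalities over geometrically growing intervals.

Section~\ref{sec:pre} collects the tools, and Section~\ref{sec:eff} proves the converse. Sections~\ref{sec:c1} and~\ref{sec:c2} give the constructions for known and unknown models. Section~\ref{sec:se} treats unknown stationary ergodic models.

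\section{Preliminaries}\label{sec:pre}

\subsection{Statistical Distance and Surprisal}

We write $\|V-W\|$ for statistical distance and $U_m$ for a uniform string of $m$ bits. The \emph{error} of an output $Y\in\{0,1\}^m$ is $\|Y-U_m\|$. For a process $X_1X_2\ldots$ put $X^l=X_1\ldots X_l$, $X_a^b=X_a\ldots X_b$ and $X_{>l}=X_{l+1}X_{l+2}\ldots$.

For a finite-valued $V$, the \emph{surprisal} $\iota(V|W)$ is the random variable obtained by evaluating $\log\frac1{P[V=v|W]}$ at $v=V$. It obeys the chain rule $\iota(V,V'|W)=\iota(V|W)+\iota(V'|V,W)$. In particular, a function of $V$ has surprisal at most $\iota(V)$. We say that $V$ has min-entropy at least $k$ if $\iota(V)\ge k$ always. The following facts are standard.

\begin{Lemma}\label{lem:basic}
Let $V$ be finite-valued, let $W,W'$ be arbitrary, and let $\lambda\ge0$.
\begin{enumerate}
\item[(a)] For any set $\mathcal V$, $P[V\in\mathcal V,\ \iota(V|W)>\log|\mathcal V|+\lambda]\le2^{-\lambda}$.
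\item[(b)] $P[\iota(V|W,W')>\iota(V|W)+\lambda]\le2^{-\lambda}$.
\item[(c)] If $V\in\{0,1\}^w$ and $k\le w$, then $V$ is within distance $P[\iota(V)<k]$ of a variable on $\{0,1\}^w$ of min-entropy at least $k$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For (a), condition on $W$ and add the probabilities of the offending values, each of which is below $2^{-\lambda}/|\mathcal V|$. For (b), condition on $(W,W')$; each offending value $v$ has probability below $2^{-\lambda}P[V=v|W]$. For (c), cut all probabilities down to $2^{-k}$ and redistribute the excess.
\end{proof}

We also use Birkhoff's theorem and the Shannon--McMillan--Breiman theorem \cite{Shields}. The latter says that $\ell_\cR(X^l)/l$ converges to the entropy rate, almost surely and in $L^1$, if $\cR$ is stationary ergodic.

\subsection{Seeded Extractors and Condensers}

A $(k,\epsilon)$ extractor is a function $\Ext$ such that $\Ext(V,v)$ has error at most $\epsilon$ whenever $V$ has min-entropy at least $k$ and the seed $v$ is uniform and independent of $V$.

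\begin{Lemma}[\cite{GUV}]\label{lem:guv}
For every constant $\delta>0$, all $k\le w$ and all $\epsilon>0$, there is a polynomial-time $(k,\epsilon)$ extractor on $\{0,1\}^w$ with seed length $O(\log(w/\epsilon))$ and output length at least $(1-\delta)k$.
\end{Lemma}

\begin{Lemma}[\cite{KT}]\label{lem:kt}
Let $q$ be prime and $15\le e\le\nu\le q$. For a set $\cF\subseteq\mathbb F_q[z]$ of polynomials of degree less than $\nu$, let
$$\Gamma(\cF)=\{(y,\ f\bmod(z-y)^e):\ f\in\cF,\ y\in\mathbb F_q\}.$$
Then
$$|\Gamma(\cF)|\ge|\cF|\Big(q-\frac{\nu(e+1)}2\,(q|\cF|)^{1/(e+1)}\Big).$$
\end{Lemma}

In \cite{KT} the residue is written in the equivalent form $(f(y),f'(y),\ldots,f^{(e-1)}(y))$.

\subsection{Variable-Length Extractors with Limited Memory}

\begin{Definition}
An \emph{extractor with memory $\sigma m$} is a sequence of machines, one for each large $m$. The $m$th machine has at most $2^{\sigma m}$ states and a read-only uniform seed of length $o(m)$, independent of the source. In each step it reads the next symbol, changes state, and appends a possibly empty string to a write-only output. On every input it halts after writing exactly $m$ bits.

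The machine may be assisted by a \emph{clock}. This is a device that watches the input and sends the machine $O(1)$ messages of $O(1)$ bits during the whole run. Each step is a function of the state, the symbol, the seed and the message received in that step, if any.
\end{Definition}

The clock is how a known model is consulted, since evaluating a general model may require the entire past. Our converse allows arbitrary clocks, whereas our constructions for Markov models and for unknown models need none. With unlimited memory, the definition covers all variable-length extractors in the sense of \cite{ZB} that have seed length $o(m)$.

\section{Efficiency, Uncertainty and Memory}\label{sec:eff}

\subsection{Efficiency}

An extractor is \emph{valid} for a class of sources if, for each source in the class, its error tends to $0$ as $m\to\infty$. Let $X^\tau$ be the string that it reads. As in \cite{ZB}, its efficiency on $\cR$ is
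$$\eta(\cR)=\lim_{m\to\infty}\frac{m}{H_\cR(X^\tau)} .$$
The limit need not exist. Our lower bounds hold for the limit inferior, and our upper bounds for the limit superior.

\subsection{Sources and Uncertainty}

Fix $0\le\beta<1$, and let $\cB(\cM,\beta)$ be the class of sources with $d(\cR,\cM)\le\beta$. Membership means that, for each small $\delta>0$, we have $\ell_\cR(x)\ge(1-\beta-\delta)\ell_\cM(x)$ for all long enough $x$. After subtracting a constant from the right side, this holds for all $x$. Hence, uniformly in $x$ as $L\to\infty$,
\begin{equation}\label{eq:promise}
(1-\beta)\ell_\cM(x)\ge L\quad\Longrightarrow\quad\ell_\cR(x)\ge L-o(L).
\end{equation}

\begin{Definition}
A process $\cM$ is \emph{regular} if $\min_{|x|=l}\ell_\cM(x)/\log l\to\infty$. It has \emph{positive min-entropy rate} if $\liminf_l\min_{|x|=l}\ell_\cM(x)/l>0$.
\end{Definition}

Regularity makes the logarithm of the maximum input length negligible compared with $m$. The efficiency calculation of \cite{ZB} also treats this quantity as negligible.

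\begin{Definition}
An \emph{ergodic member} of $\cB(\cM,\beta)$ is a stationary ergodic $\cR\in\cB(\cM,\beta)$ with entropy rate $h>0$, under which $\ell_\cM(X^l)/l$ converges almost surely to a constant $c$. We put
$$\theta_\cR=(1-\beta)c/h .$$
\end{Definition}

Membership in the class gives $h\ge(1-\beta)c$. Also $c\ge h$, since $P_\cR[\ell_\cM(X^l)<\ell_\cR(X^l)-\lambda]\le2^{-\lambda}$. Thus $1-\beta\le\theta_\cR\le1$. By Birkhoff's theorem, the constant $c$ always exists if $\cM$ is a Markov chain with positive transition probabilities. If $\cM$ is stationary ergodic with positive entropy rate, it is itself an ergodic member, and $\theta_\cM=1-\beta$.

\subsection{An Upper Bound on Efficiency}

In this subsection $\cM$ is regular, $\cR$ is an ergodic member of $\cB(\cM,\beta)$, and $\theta=\theta_\cR$. We show that $\cR$ is a mixture of sources that are deterministic on long intervals and on which a valid extractor must still work. The first step is to relax the worst-case condition in the definition of $d$.

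\begin{Lemma}\label{lem:egorov}
Suppose that, almost surely under a process $\cR'$, every $\ell_\cM(X^l)$ is finite and
$$\liminf_{l\to\infty}\ \ell_{\cR'}(X^l)/\ell_\cM(X^l)\ge1-\beta .$$
Then every extractor valid for $\cB(\cM,\beta)$ has vanishing error on $\cR'$.
\end{Lemma}

\begin{proof}
Let $0<\epsilon<1/2$. By Egorov's theorem, the inequality holds uniformly on an event of probability at least $1-\epsilon$. Let $\cR''$ be $\cR'$ conditioned on this event. Then $\ell_{\cR''}(x)\ge\ell_{\cR'}(x)-1$, and $\ell_{\cR''}(x)=\infty$ unless $x$ is a prefix of a sequence in the event. Since $\ell_\cM(x)\to\infty$ uniformly with $|x|$, we get $\cR''\in\cB(\cM,\beta)$. The two processes are within statistical distance $\epsilon$, so the error on $\cR'$ is at most $\epsilon+o(1)$.
\end{proof}

\begin{Lemma}\label{lem:freeze}
Every sequence of integers tending to infinity has a subsequence $t_1<t_2<\cdots$ with the following property. Put $s_i=\lceil\theta t_i\rceil$, let $G$ consist of the symbols at the positions in $\bigcup_i(s_i,t_i]$, and let $\cR_g$ be $\cR$ conditioned on $G=g$. For almost every $g$, the process $\cR_g$ satisfies the hypothesis of Lemma~\ref{lem:egorov}.
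\end{Lemma}

\begin{proof}
We have $\frac1t\max_{0\le l\le t}(\ell_\cR(X^l)-hl)\to0$ almost surely. By stationarity, we can therefore choose the subsequence so that $t_{i-1}\le s_i/i$ and, with probability at least $1-2^{-i}$,
\begin{equation}\label{eq:gap}
\iota(X_{s_i+1}^{l'})\le h(l'-s_i)+t_i/i\qquad\text{for all }s_i\le l'\le t_i .
\end{equation}
Almost surely (\ref{eq:gap}) holds for all large $i$. Below we apply Lemma~\ref{lem:basic} with $\lambda=2\log l$. By the Borel--Cantelli lemma, the resulting inequalities hold almost surely for all large $l$.

Let $G_l$ be the part of $G$ in positions up to $l$. Let $i$ be the largest index with $s_i<l$, and put $l'=\min(l,t_i)$. Then $l'-s_i\le(1-\theta)l$, and both $t_{i-1}$ and $t_i/i$ are $o(l)$. Since $G_l$ is a function of $X_{s_i+1}^{l'}$ and $X^{t_{i-1}}$, Lemma~\ref{lem:basic}(a) and (\ref{eq:gap}) give
$$\iota(G_l)\le\iota(X_{s_i+1}^{l'})+t_{i-1}+2\log l\le(1-\theta)hl+o(l).$$
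Next, $G$ is a function of $(G_l,X_{>l})$, and $G_l$ is a function of $X^l$. Two applications of Lemma~\ref{lem:basic}(b) give
\begin{align*}
\iota(X^l|G)&\ge\iota(X^l|G_l,X_{>l})-2\log l\\
&=\iota(X^l|X_{>l})-\iota(G_l|X_{>l})-2\log l\\
&\ge\iota(X^l|X_{>l})-\iota(G_l)-4\log l .
\end{align*}
Finally, $\iota(X^l|X_{>l})=\sum_{j\le l}\iota(X_j|X_{>j})$ is a Birkhoff sum whose terms have mean $H(X_1|X_{>1})=h$. It therefore equals $hl+o(l)$ almost surely. Hence, almost surely,
$$\liminf_{l\to\infty}\frac{\iota(X^l|G)}{\ell_\cM(X^l)}\ge\frac{\theta h}{c}=1-\beta .$$
Since $\iota(X^l|G)=\ell_{\cR_G}(X^l)$, the lemma follows by conditioning on $G$.
\end{proof}

Let $\mu(t)$ be the number of bits written in the first $t$ steps, with $\mu(t)=m$ if the machine has halted.

\begin{Lemma}\label{lem:count}
Consider an extractor valid for $\cB(\cM,\beta)$. Let $t=t(m)\to\infty$ with $t=O(m)$, let $s=\lceil\theta t\rceil$, and fix $\epsilon>0$. Under $\cR$, each of the following holds with probability tending to $1$:
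\begin{enumerate}
\item[(a)] $\mu(t)\le hs+\epsilon m$;
\item[(b)] $\mu(t)-\mu(s)\le(\sigma+\epsilon)m$, provided that the memory is $\sigma m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Suppose that one of the two fails with probability bounded away from $0$ along a sequence of values of $m$. Apply Lemma~\ref{lem:freeze} to the corresponding values of $t$, and keep only the resulting subsequence. Let $\epsilon_m(g)$ be the error on $\cR_g$. By Lemma~\ref{lem:egorov} and bounded convergence, $\mathbb E\,\epsilon_m(G)\to0$.

Fix $g$, which fixes $X_{s+1}^t$. The seed, together with the times and contents of the clock's messages up to step $t$, takes $2^{o(m)}$ values.

For (b), the string written in steps $s+1,\ldots,t$ is determined by these data and the state after step $s$. It thus lies in a list of $2^{\sigma m+o(m)}$ strings that depends only on $g$. If (b) fails, the output contains as a substring a member of the list longer than $(\sigma+\epsilon)m$. A uniform string does so with probability at most $m2^{-\epsilon m+o(m)}$. So (b) fails with probability at most $\mathbb E\,\epsilon_m(G)+o(1)\to0$.

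For (a), with probability $1-o(1)$ under $\cR$, the prefix $X^s$ lies in a fixed set of at most $2^{hs+\epsilon m/2}$ strings. In that case the string written in the first $t$ steps lies in a list of $2^{hs+\epsilon m/2+o(m)}$ strings that depends only on $g$. A uniform string begins with a member of this list longer than $hs+\epsilon m$ with probability at most $2^{-\epsilon m/2+o(m)}$. So the probability that (a) fails also tends to $0$. Either case contradicts the assumption.
\end{proof}

\begin{Theorem}\label{thm:converse}
Let $\cM$ be regular, and let $\cR$ be an ergodic member of $\cB(\cM,\beta)$. Every extractor with memory $\sigma m$ that is valid for $\cB(\cM,\beta)$ satisfies
$$\eta(\cR)\le F(\theta_\cR,\sigma).$$
Every valid extractor, whatever its memory, satisfies $\eta(\cR)\le\theta_\cR$.
\end{Theorem}

\begin{proof}
Let $\eta>F(\theta,\sigma)$. By (\ref{eq:F}), there is a $j\ge0$ with $j\sigma+\theta^{j+1}/\eta<1$. Put $t_0=\lceil m/(\eta h)\rceil$ and $t_{i+1}=\lceil\theta t_i\rceil$. Apply Lemma~\ref{lem:count}(b) to $t_0,\ldots,t_{j-1}$ and Lemma~\ref{lem:count}(a) to $t_j$. With probability $1-o(1)$,
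$$\mu(t_0)\le\big(j\sigma+\theta^{j+1}/\eta+(j+1)\epsilon\big)m+O(1).$$
For small $\epsilon$ this is less than $m$, so $\tau>t_0$ with probability $1-o(1)$. Since $P[X^\tau=x]\le P_\cR(x)$, we obtain
$$H_\cR(X^\tau)\ge\mathbb E\,\ell_\cR(X^\tau)\ge(1-o(1))ht_0=(1-o(1))m/\eta .$$
Thus $\eta(\cR)\le\eta$. If $\eta>\theta$, we may take $j=0$, and then the bound on memory is not used.
\end{proof}

\section{Construction I: Sources Near a Known Process}\label{sec:c1}

Throughout this section $\cM$ is a known regular process. It need not be stationary.

\subsection{Construction}

To adapt to the actual source, we use a universal model $\cQ$ alongside $\cM$. Cut the input into blocks of length $b=\lfloor\frac12\log m\rfloor$. Let $\cQ_0$ be Laplace's rule on blocks: after $p$ blocks, of which $p_u$ equal $u$, the next block is $u$ with probability $(p_u+1)/(p+2^b)$. Define $\cQ$ one bit at a time by
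$$P_\cQ(a|x)=\Big(1-\frac1m\Big)P_{\cQ_0}(a|x)+\frac1{2m}.$$

\begin{Lemma}\label{lem:Q}
Let $u_1,\ldots,u_p$ be the complete blocks of $x$. For every distribution $\pi$ on $\{0,1\}^b$,
$$\frac{|x|}{2m}\le\ell_\cQ(x)\le\sum_{i=1}^p\log\frac1{\pi(u_i)}+(\sqrt m+1)\log(|x|+m)+\frac{2|x|}m .$$
\end{Lemma}

\begin{proof}
Each conditional probability is at most $1-\frac1{2m}$, which gives the lower bound. Under $\cQ_0$ the complete blocks have probability
$$\binom{p+2^b-1}{p}^{-1}\frac{\prod_up_u!}{p!}\ge(p+1)^{-2^b}\prod_i\pi(u_i),$$
and the remaining bits have conditional probability at least $1/(p+2^b)$. Passing to $\cQ$ costs at most $-\log(1-\frac1m)\le\frac2m$ per symbol.
\end{proof}

The construction has three constants: a real $\delta\in(0,\frac13)$, the total number $N$ of registers, and the number $r\ge4$ of registers that may be open at one time. Put $T_0=0$, $T_i=\lceil(T_{i-1}+1)/(1-\beta)\rceil$ and $T=T_N$. The remaining parameters are as follows.
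\begin{itemize}
\item $k=\lceil m/((1-\delta)N)\rceil$ and $\xi=1/\lceil4N/\delta\rceil$.
\item $n$ is the least integer $n\ge m^3$ such that $\ell_\cM(x)\ge Tk+1$ for all $x$ of length $n$. By Lemma~\ref{lem:Q}, the same inequality holds for $\ell_\cQ$ when $m$ is large. Regularity gives $\log n=o(m)$.
\item $\nu=2n$, and $q$ is the least prime that is at least $(\nu^2m^3)^{1+1/\xi}$. Thus $\log q=O(\log n)$.
\item $e=\lceil(1+\xi)k/\log q\rceil+15$. A register holds $e$ elements of $\mathbb F_q$, that is, $w=e\lceil\log q\rceil=(1+\xi)k+o(m)$ bits.
\item $\Ext$ is a $(\lceil(1-\delta/2)k\rceil,m^{-2})$ extractor from $w$ bits to $\lceil m/N\rceil$ bits, given by Lemma~\ref{lem:guv}.
\end{itemize}

Let $Z_0$ be empty. For $1\le t\le T$, let $Z_t$ be the shortest prefix of the input with
$$\min\{\ell_\cM(Z_t),\ell_\cQ(Z_t)\}\ge tk .$$
Then $|Z_t|\le n$. The $t$th \emph{phrase} $\phi_t$, which may be empty, is defined by $Z_t=Z_{t-1}\phi_t$. The \emph{credit} after this phrase is
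\begin{equation}\label{eq:credit}
a_t=(1-\beta)\ell_\cM(Z_t)/k\ \ge\ (1-\beta)t .
\end{equation}
By (\ref{eq:promise}), it measures the randomness guaranteed so far, in units of $k$ bits.

\begin{Construction}\label{con:1}
The seed consists of independent uniform $y_1,\ldots,y_N\in\{0,\ldots,2^{\lfloor\log q\rfloor}-1\}\subseteq\mathbb F_q$ and independent seeds $v_1,\ldots,v_N$ for $\Ext$. In round $t=1,2,\ldots$ do the following.
\begin{enumerate}
\item If fewer than $r$ registers are open and fewer than $N$ have been opened, open the next register, say the $i$th. Set $A_i=1$ and $s_i=t$.
\item Read $\phi_t$ and append the separator $2$. For each digit $a$ of this string, update every open register by
$$A_i\leftarrow(zA_i+a)\bmod(z-y_i)^e .$$
\item Close, in order of $i$, every open register with $s_i\le a_t$. To close it, write $\Ext(A_i,v_i)$ and release its memory.
\end{enumerate}
Halt when the $N$th register is closed. Output bits beyond the $m$th are discarded.
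\end{Construction}

Let $t_i$ be the round in which register $i$ is closed. Registers close in the order in which they open. By (\ref{eq:credit}) and induction, $s_i\le T_{i-1}+1$ and $t_i\le T_i$, so there are at most $T$ rounds. The \emph{schedule} $(s_i,t_i)_{i\le N}$ therefore takes $O(1)$ values. It does not depend on the seed. The clock only has to announce the ends of rounds and the registers to be closed.

Let $W_i\in\mathbb F_q[z]$ be the polynomial that register $i$ would hold at closing if no reduction were made. It has degree less than $\nu$, and it determines the phrases $\phi_{s_i},\ldots,\phi_{t_i}$. From now on $A_i=W_i\bmod(z-y_i)^e$ denotes the final content of the register.

Given the earlier phrases, the number of possible values of $\phi_t$ is at most
\begin{equation}\label{eq:dict}
3n2^k=2^{k+o(m)} .
\end{equation}
Indeed, a proper prefix $u$ of a possible phrase has $P_\cM(u|Z_{t-1})>2^{-k}$ or $P_\cQ(u|Z_{t-1})>2^{-k}$. There are at most $2^{k+1}$ such strings of each length below $n$. They include all internal nodes of the binary tree whose leaves are the possible phrases.

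To prove validity, fix $\cR\in\cB(\cM,\beta)$. Surprisals are computed under $\cR$ with the seed held fixed. The terms $o(m)$ may depend on $\cR$, $\cM$ and the constants, but not on the sample. We say that an event holds \emph{with high probability} if its probability over the source and the seed is $1-O(m^{-2})$. The next lemma is an analogue of Hall's condition: any set of windows contains enough randomness to fill its registers.

\begin{Lemma}\label{lem:hall}
For $I\subseteq\{1,\ldots,N\}$ let $W_I=(W_i)_{i\in I}$. With high probability, $\iota(W_I)\ge k|I|-o(m)$.
\end{Lemma}

\begin{proof}
We may assume that $I$ is nonempty. Let $j=\max I$ and $Z=Z_{t_j}$. The closing rule gives $(1-\beta)\ell_\cM(Z)\ge s_jk$. By (\ref{eq:promise}),
\begin{equation}\label{eq:used}
\iota(Z)\ge\ell_\cR(Z)\ge s_jk-o(m).
\end{equation}

Call a round $t\le t_j$ uncovered if it lies in no interval $[s_i,t_i]$ with $i\in I$. The uncovered rounds lie in $\{1,\ldots,s_j\}\setminus\{s_i:i\in I\}$. The $s_i$ are distinct, so there are at most $s_j-|I|$ of them.

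Let $D$ record the schedule and, for each uncovered round, the rank of its phrase among the phrases possible after the earlier ones. From $(W_I,D)$ we can recover the phrases of $Z$ from left to right. Hence $\iota(W_I,D)\ge\iota(Z)$.

For each of the $O(1)$ schedules, (\ref{eq:dict}) shows that $D$ has at most $2^{(s_j-|I|)k+o(m)}$ values. Apply Lemma~\ref{lem:basic}(a), with $\lambda=2\log m$, to each of these sets of values. With high probability,
$$\iota(D|W_I)\le(s_j-|I|)k+o(m).$$
The lemma follows from (\ref{eq:used}) and $\iota(W_I)=\iota(W_I,D)-\iota(D|W_I)$.
\end{proof}

Next we show that a register either captures the randomness of its window or becomes nearly full.

\begin{Lemma}\label{lem:register}
Let $V$ be finite-valued, and let $W$ be a random polynomial over $\mathbb F_q$ of degree less than $\nu$. Let $y$ be independent of $(V,W)$ and uniform on a set of at least $q/2$ elements of $\mathbb F_q$. Put $A=W\bmod(z-y)^e$. Except with probability $5(k+1)m^{-3}$,
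$$\iota(V,A|y)\ge\min\{\iota(V)+k,\ \iota(V,W)\}-6\log m-1 .$$
\end{Lemma}

\begin{proof}
By conditioning on $V$, we may assume that $V$ is constant. The choice of $e$ gives $(q2^k)^{1/(e+1)}\le q^{1/(1+\xi)}$, and the choice of $q$ gives $\nu^2q^{1/(1+\xi)}\le qm^{-3}$. So Lemma~\ref{lem:kt} yields
$$|\Gamma(\cF)|\ge(1-m^{-3})q|\cF|\qquad\text{whenever }|\cF|\le2^k .$$

Fix an integer $0\le u\le k$. For $y\in\mathbb F_q$, let $L_y$ be the set of values that $W\bmod(z-y)^e$ takes with probability at least $m^62^{-u}$. Then $|L_y|\le2^um^{-6}$. Call a polynomial of degree less than $\nu$ heavy if its residue lies in $L_y$ for more than $2qm^{-3}$ values of $y$. A set $\cF$ of at most $2^k$ heavy polynomials satisfies
$$(1-m^{-3})q|\cF|\le|\Gamma(\cF)|\le q2^um^{-6}+(1-2m^{-3})q|\cF|,$$
so $|\cF|\le2^um^{-3}<2^k$. Hence there are at most $2^um^{-3}$ heavy polynomials in all.

The probability that $W$ is heavy and $\iota(W)\ge u$ is thus at most $m^{-3}$. The probability that $W$ is not heavy and $A\in L_y$ is at most $4m^{-3}$. Summing over $u$, we see that outside an event of probability $5(k+1)m^{-3}$, the inequality $\iota(W)\ge u$ implies $\iota(A|y)>u-6\log m$ for all integers $0\le u\le k$. Take $u=\lfloor\min\{k,\iota(W)\}\rfloor$.
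\end{proof}

\begin{Theorem}\label{thm:valid}
Let $\cM$ be regular. For every $\cR\in\cB(\cM,\beta)$, Construction~\ref{con:1} has error $O(m^{-2})$ as $m\to\infty$.
\end{Theorem}

\begin{proof}
We replace the windows by their registers one at a time. We claim that, for $0\le i\le N$ and every $I\subseteq\{i+1,\ldots,N\}$, with high probability,
\begin{equation}\label{eq:rado}
\iota(A_1,\ldots,A_i,W_I)\ge k(i+|I|)-o(m).
\end{equation}
The case $i=0$ is Lemma~\ref{lem:hall}. For $i\ge1$, fix $y_1,\ldots,y_{i-1}$ and put $V=(A_1,\ldots,A_{i-1},W_I)$. The pair $(V,W_i)$ is independent of $y_i$. By the claim for $i-1$, applied to $I$ and to $I\cup\{i\}$, both $\iota(V)+k$ and $\iota(V,W_i)$ are at least $k(i+|I|)-o(m)$ with high probability. Lemma~\ref{lem:register} now gives (\ref{eq:rado}). There are only $O(1)$ pairs $(i,I)$, so the failure probabilities add up to $O(m^{-2})$.

By Lemma~\ref{lem:basic}(a), $\iota(A_1,\ldots,A_{i-1})\le(i-1)w+2\log m$ with high probability. Subtracting this from (\ref{eq:rado}) with $I=\emptyset$ gives, for large $m$,
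$$\iota(A_i|A_1,\ldots,A_{i-1})\ge(1-N\xi)k-o(m)\ge\lceil(1-\delta/2)k\rceil .$$
Condition on $y_1,\ldots,y_N$, on $A_1,\ldots,A_{i-1}$ and on $v_1,\ldots,v_{i-1}$. This fixes the first $i-1$ output blocks. By Lemma~\ref{lem:basic}(c), the conditional law of $A_i$ is, on average, within $O(m^{-2})$ of a law of min-entropy at least $\lceil(1-\delta/2)k\rceil$. The seed $v_i$ is still uniform and independent. Hence the $i$th output block is, on average, within $O(m^{-2})$ of uniform given the earlier blocks. Summing over the $N$ blocks proves the theorem.
\end{proof}

\subsection{Efficiency Analysis}

The efficiency is governed by the number of rounds. Put $\sigma'=(r-3)/(N+2)$.

\begin{Lemma}\label{lem:rounds}
Let $0<\theta\le1$. If $a_t\ge\theta t-1$ for all $t\le T$, then the run has at most $(N+3)/F(\theta,\sigma')$ rounds.
\end{Lemma}

\begin{proof}
For real $x\ge0$, let $\omega(x)$ be the number of registers opened in rounds up to $x$. Write $x_+=\max(x,0)$. By the closing rule, at least $\omega((\theta u-1)_+)$ registers are closed by the end of round $u$. Let $t+1$ be the last round, and put $x_0=(\theta t-1)_+$. Then $\omega(x_0)<N$.

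We show by induction on $\lfloor x\rfloor$ that for each $x\in[0,x_0]$ there is an integer $j\ge0$ with
\begin{equation}\label{eq:omega}
\omega(x)\ge j(r-3)+\theta^jx-1 .
\end{equation}
If a register is opened in every round up to $x$, take $j=0$. Otherwise let $u\le x$ be the last round in which none is opened. Since $\omega(x)<N$, exactly $r$ registers are open at the start of round $u$, and in particular $u\ge2$. At least $\omega(x')$ others are already closed, where $x'=(\theta(u-1)-1)_+\le u-2$. Let $j$ satisfy (\ref{eq:omega}) for $x'$. Since $x'\ge\theta u-2$,
\begin{align*}
\omega(x)&\ge(\lfloor x\rfloor-u)+r+\omega(x')\\
&\ge(x-u-1)+r+j(r-3)+(\theta^{j+1}u-2)-1\\
&\ge(j+1)(r-3)+\theta^{j+1}x-1 .
\end{align*}
This proves (\ref{eq:omega}).

At $x=x_0$ we get $j(r-3)+\theta^{j+1}t<N+2$ for some $j$. Hence $j\sigma'<1$ and
$$t<(N+2)\frac{1-j\sigma'}{\theta^{j+1}}\le\frac{N+2}{F(\theta,\sigma')} .$$
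The bound on $t+1$ follows because $F\le1$.
\end{proof}

\begin{Theorem}\label{thm:main}
Let $\cM$ be regular, $0\le\beta<1$, $\sigma>0$ and $0<\gamma<1$. For suitable constants $\delta,N,r$, Construction~\ref{con:1} is an extractor with memory $\sigma m$ that is valid for $\cB(\cM,\beta)$ and satisfies
\begin{align*}
\eta(\cR)&\ge(1-\gamma)F(1-\beta,\sigma)&&\text{for every }\cR\in\cB(\cM,\beta),\\
\eta(\cR)&\ge(1-\gamma)F(\theta_\cR,\sigma)&&\text{for every ergodic member }\cR .
\end{align*}
If $\cM$ has positive min-entropy rate, the seed length is $O(\log m)$, and the running time apart from the clock is polynomial in $m$. If $\cM$ is a time-homogeneous Markov chain of finite order, no clock is needed.
\end{Theorem}

\begin{proof}
Validity is Theorem~\ref{thm:valid}. By (\ref{eq:credit}), the hypothesis of Lemma~\ref{lem:rounds} always holds with $\theta=1-\beta$.

For an ergodic member, we show that it holds with $\theta=\theta_\cR$ with probability $1-o(1)$. Apply Lemma~\ref{lem:Q} with $\pi$ the law of $X^b$. Each block satisfies $\mathbb E|\log\frac1{\pi(u_i)}-hb|=o(b)$. By Markov's inequality, with probability $1-o(1)$,
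$$\ell_\cQ(X^l)\le hl+o(m)\qquad\text{for all }l\le Tk/h .$$
Since $\ell_\cQ(Z_t)\ge tk$, this forces $|Z_t|\ge tk/h-o(m)$ for all $t\le T$. As $\ell_\cM(X^l)/l\to c$ almost surely, we get $\ell_\cM(Z_t)\ge ctk/h-o(m)$ with probability $1-o(1)$. That is, $a_t\ge\theta_\cR t-o(1)$.

In both cases, then, the run has at most $t^*=(N+3)/F(\theta,\sigma')$ rounds with probability $1-o(1)$. By (\ref{eq:dict}), the input takes at most $2^{t^*k+o(m)}$ values on this event, and at most $2^{Tk+o(m)}$ values in all. So $H_\cR(X^\tau)\le t^*k+o(m)$, and
$$\eta(\cR)\ge(1-\delta)\frac N{N+3}F(\theta,\sigma').$$

Choose $r=\lfloor(1-3\delta)\sigma N\rfloor$. Then $\sigma'\le\sigma$, and $\sigma'\to\sigma$ as $\delta\to0$ and $N\to\infty$. On $[1-\beta,1]\times[\sigma/2,\sigma]$, the function
$$1/F(\theta,\sigma')=\max_{0\le j\le2/\sigma}(1-j\sigma')\theta^{-j-1}$$
is uniformly continuous and at least $1$. One choice of $\delta$ and $N$ therefore gives the stated bounds for all $\theta\in[1-\beta,1]$.

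The open registers occupy at most
$$rw\le\frac{(1-3\delta)(1+\delta)}{1-\delta}\,\sigma m+o(m)\le(1-\delta)\sigma m+o(m)$$
bits, and the bookkeeping takes $O(1)$ more. The seed has $O(\log n)$ bits and the running time is polynomial in $n$. If $\cM$ has positive min-entropy rate, then $n=m^3$ for large $m$.

Finally, the clock may use nondecreasing approximations of $\ell_\cM$ and $\ell_\cQ$ with error at most $1$. This changes only the constant in (\ref{eq:dict}) and the terms $o(m)$. It suffices to add up the increments, each rounded to a multiple of $1/n$. For $\cQ$ this needs at most $\sqrt m$ counters and $O(1)$ other numbers, each of $O(\log n)$ bits. For a Markov chain it needs the last few symbols and one sum. These $o(m)$ bits fit in the unused memory.
\end{proof}

Our definition counts the memory carried from one symbol to the next. The work space within a step can be kept negligible as well. In the basis of powers of $z-y_i$, a register is updated in place with $O(\log q)$ extra bits. For $\Ext$ one may use the extractor of Cheng and Wu \cite{CW}. For linear min-entropy and inverse-polynomial error, it has the parameters of Lemma~\ref{lem:guv} and lies in logspace-uniform $\mathrm{NC}^1$, so it runs in logarithmic space.

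Theorems~\ref{thm:converse} and~\ref{thm:main} together give the exact trade-off.

\begin{Corollary}
Let $\cM$ be regular, and consider all extractors with memory $\sigma m$ that are valid for $\cB(\cM,\beta)$.
\begin{enumerate}
\item[(a)] For each ergodic member $\cR$, the supremum of $\eta(\cR)$ is $F(\theta_\cR,\sigma)$.
\item[(b)] If $\cM$ is stationary ergodic with positive entropy rate, the supremum of $\inf_{\cR\in\cB(\cM,\beta)}\eta(\cR)$ is $F(1-\beta,\sigma)$. It equals $1-\beta$ if and only if $\sigma\ge\beta$.
\end{enumerate}
\end{Corollary}

\section{Construction II: Sources Near an Unknown Hidden Markov Process}\label{sec:c2}

Let $\mathcal G$ be the set of time-homogeneous hidden Markov processes with finitely many states and positive min-entropy rate. No bound on the number of states or on the rate is given to the extractor. The set contains every biased coin with probability in $(0,1)$, and every finite-order Markov chain with positive transition probabilities. Put $\cB(\mathcal G,\beta)=\bigcup_{\cM\in\mathcal G}\cB(\cM,\beta)$.

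\subsection{Construction}

\begin{Construction}\label{con:2}
Run Construction~\ref{con:1} with $\cQ$ in place of $\cM$ and with $n=m^3$.
\end{Construction}

\begin{Theorem}
For every $\cR\in\cB(\mathcal G,\beta)$, Construction~\ref{con:2} has error $O(m^{-2})$ as $m\to\infty$.
\end{Theorem}

\begin{proof}
Let $\cR\in\cB(\cM,\beta)$, where $\cM\in\mathcal G$ has $K$ states. Let $\pi(u)$ be the average, over the $K$ states, of the probability that the next block is $u$. Whatever the past, the next block equals $u$ with $\cM$-probability at most $K\pi(u)$. By Lemma~\ref{lem:Q}, for all $x$ with $|x|\le m^3$,
$$\ell_\cQ(x)\le\ell_\cM(x)+\Big(\frac{\log K}b+\frac2m\Big)|x|+o(m).$$
Positive min-entropy rate gives $|x|=O(\ell_\cM(x)+1)$. Hence $\ell_\cQ(x)\le(1+o(1))\ell_\cM(x)+o(m)$.

The proof of Theorem~\ref{thm:valid} uses the assumption on the source only in (\ref{eq:used}). The closing rule now gives $(1-\beta)\ell_\cQ(Z)\ge s_jk$, and so $(1-\beta)\ell_\cM(Z)\ge s_jk-o(m)$. By (\ref{eq:promise}), inequality (\ref{eq:used}) still holds.
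\end{proof}

\subsection{Efficiency Analysis}

\begin{Theorem}
Let $0\le\beta<1$, $\sigma>0$ and $0<\gamma<1$. For suitable constants, Construction~\ref{con:2} has memory $\sigma m$, needs no clock, has seed length $O(\log m)$, runs in polynomial time, and satisfies
$$\eta(\cR)\ge(1-\gamma)F(1-\beta,\sigma)\qquad\text{for every }\cR\in\cB(\mathcal G,\beta).$$
No extractor with memory $\sigma m$ that is valid for $\cB(\mathcal G,\beta)$ has efficiency above $F(1-\beta,\sigma)$ on any biased coin in $\mathcal G$.
\end{Theorem}

\begin{proof}
Inequalities (\ref{eq:credit}) and (\ref{eq:dict}) hold with $\cQ$ in place of $\cM$. They are all that the proof of Theorem~\ref{thm:main} needs for the worst-case efficiency. The resource bounds are also as there, and the clock has only $\ell_\cQ$ to track. For the last statement, apply Theorem~\ref{thm:converse} with $\cR=\cM$ equal to the coin.
\end{proof}

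The efficiency theorem of \cite{ZB} for unknown biased coins assumes an additional inequality between the bias and the uncertainty. No such assumption is needed here.

\section{Sources Near an Unknown Stationary Ergodic Process}\label{sec:se}

The third construction of \cite{ZB} is claimed to have efficiency $1-\beta$ when the model is any unknown stationary ergodic process. We have not extended our results to that class, because it contains every regular process.

\begin{Lemma}\label{lem:collapse}
For every regular process $\cR$ there is a stationary ergodic $\cM$ with $\cR\in\cB(\cM,0)$.
\end{Lemma}

\begin{proof}
We concatenate independent words, a standard way to build stationary processes \cite{Shields}. Let $L$ be a positive integer variable with $P[L\ge l]=l^{-2}$, so that $\mathbb EL<2$. Give each nonempty word $u$ the probability $\rho(u)=P[L=|u|]P_\cR(u)$.

Consider the Markov chain on pairs $(u,i)$ with $\rho(u)>0$ and $1\le i\le|u|$. It moves from $(u,i)$ to $(u,i+1)$ if $i<|u|$, and from $(u,|u|)$ to $(u',1)$ with probability $\rho(u')$. It is irreducible and has the stationary distribution $\rho(u)/\mathbb EL$, so its stationary version is ergodic. Let $\cM$ emit the $i$th symbol of $u$ in state $(u,i)$. Then $\cM$ is stationary ergodic.

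For $|x|=l$, summing over the initial states $(u,1)$ such that $u$ begins with $x$ gives
$$P_\cM(x)\ge\frac{P[L\ge l]\,P_\cR(x)}{\mathbb EL}\ge\frac{P_\cR(x)}{2l^2}.$$
By regularity, $\ell_\cM(x)\le(1+o(1))\ell_\cR(x)$ uniformly in $x$ as $l\to\infty$.
\end{proof}

\begin{Theorem}
Let $0\le\beta<1$. An extractor that is valid for $\cB(\cM,\beta)$ for every stationary ergodic $\cM$ has efficiency $0$ on the fair coin, whatever its memory.
\end{Theorem}

\begin{proof}
Let $\mathcal U$ be the fair coin, and let $\beta'<1$. Every member of $\cB(\mathcal U,\beta')$ is regular. By Lemma~\ref{lem:collapse}, the extractor is valid for $\cB(\mathcal U,\beta')$. Theorem~\ref{thm:converse} gives $\eta(\mathcal U)\le1-\beta'$, and $\beta'$ can be taken arbitrarily close to $1$.
\end{proof}

\begin{Example}
The Lempel--Ziv construction of \cite{ZB} fails even for a fixed error below $1$. Draw the odd-numbered bits once at random and fix them, and let the even-numbered bits be fair. This source is regular, so Lemma~\ref{lem:collapse} allows $\beta=0$. For almost every choice of the fixed bits, the Lempel--Ziv compression ratio tends to $1$ almost surely, as it does for the fair coin. With its slack parameter $\alpha<1$, that construction therefore stops after $(1+\alpha+o(1))m$ symbols, of which only half are free. With probability tending to $1$, its output lies in a set of $2^{(1+\alpha)m/2+o(m)}$ strings. Its error tends to $1$.
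\end{Example}

\section{Conclusion and Discussion}

For a regular stationary ergodic model of positive entropy rate, the uncertainty $\beta$ has two meanings. It is the fraction of the input entropy that must be given up, as in \cite{ZB}. It is also the memory, as a fraction of the output length, that is needed to give up no more. With less memory the optimal efficiency is $F(1-\beta,\sigma)$, and the same function describes the optimum on each ergodic member of the class.

These optima are suprema, and the constant in our seed length grows as they are approached. Our converse requires vanishing error, and it applies only to ergodic members. It remains open to find the optimum for a fixed positive error, and the worst-case optimum for a general nonstationary model, for which we prove only the lower bound $F(1-\beta,\sigma)$.

\end{document}
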